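\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\tw}{\tilde{\boldsymbol{\omega}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mk}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Personalized Federated Learning with Model Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
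\maketitle

\begin{abstract}
In the decentralized federated learning method DA-DPFL, a client may reuse models that its neighbors trained earlier in the same round. Long, Wang, Anagnostopoulos, and Bi state a non-convex convergence bound for this method and derive it through four lemmas. We give a short, self-contained proof from one lemma and an elementary estimate on the schedule. The idea is to give each client a scalar \textit{reuse weight}, which measures both the progress and the error that it accumulates in a round.

We recover the bound with its original constants under two side conditions on the stepsize. Both hold for large $T$ when the stepsize is of order $1/\sqrt{T}$, as the original authors choose it. Counterexamples show that the printed statement is false if either condition is omitted.
\end{abstract}

\begin{IEEEkeywords}
Decentralized Federated Learning, Personalized Federated Learning, Model Reuse, Convergence Analysis.
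\end{IEEEkeywords}

\section{Introduction}
Decentralized Federated Learning (DFL) replaces a central server with averaging among neighbors. DA-DPFL \cite{long} trains sparse models in this way and orders the clients at random in each round, so that later clients can start from freshly trained models. This complicates the analysis. Aggregation no longer preserves the network average, and one stochastic gradient can reach many clients within a round.

The main theorem of \cite{long} bounds the smallest expected squared gradient over $T$ rounds. Its derivation unrolls a recursion for local drift, conditions on a hypergeometric count of reused models, and represents reuse by a generally non-integer number of local steps. Two further lemmas bound the terms of the smoothness inequality.

Our proof compares every iterate of a round with one point, the mean model at the start of that round. The deviation from this point is a centered term minus a sum of gradients. The variance bound for the former and the total weight of the latter obey the \textit{same} scalar recursion. One estimate therefore covers local drift, disagreement, reuse, and the motion of the mean.\\
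\textbf{Contributions:}
\textbf{(i)} We prove the bound of \cite[Theorem~1]{long}, with its constants, from a sharper bound that holds for every $T$.
\textbf{(ii)} The proof allows any waiting threshold and does not need the assumption on personalized gradients made in \cite{long}.
\textbf{(iii)} We show that the stepsize condition printed in \cite{long} is insufficient, so the theorem cannot be proved verbatim. We replace that condition by \eqref{eq:side} below.

\section{Related Work}
\textbf{Decentralized FL:} Koloskova \textit{et al.} \cite{koloskova} treat local updates with changing, doubly stochastic mixing by combining a descent inequality with a consensus recursion. The closest analysis of our topology is that of de Vos \textit{et al.} \cite{devos}, where peers are sampled at random and the average is preserved only in expectation. Their clients take one step per round and do not reuse models within it. Tracking the loss together with the disagreement is standard in this literature, as is the final telescoping step \cite{ghadimi}.

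\textbf{Sequential FL:} Li and Lyu \cite{lilyu} analyze a single model passed along a random ordering of clients. From that work and from random reshuffling \cite{mishchenko} we borrow indexing by position, comparison with the start of the round, and the variance bound for sampling without replacement.

\textbf{Sparse FL:} DA-DPFL inherits its masked aggregation from DisPFL \cite{dai}. Guarantees for the dense loss under pruning typically contain an error term due to pruning \cite{zhou}, in line with Section~\ref{sec:dense}. We know of no proof of the DA-DPFL bound other than that of its authors. Statement numbers refer to the arXiv version of \cite{long}.

\section{Problem Fundamentals \& Preliminaries}
There are $K$ clients. Client $k$ has a loss $F_k$ and a mask $\mk_k\in\{0,1\}^d$. The objective is the masked loss of \cite[Eq.~(2)]{long},
\begin{equation}\label{eq:objective}
f(\w)=\frac1K\sum_{k=1}^K f_k(\w),\qquad f_k(\w)=F_k(\w\odot\mk_k),
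\end{equation}
which is assumed to have a minimum.

Client $k$ enters round $t\ge1$ with a model $\w_k^t$ supported on $\mk_k$. The initial models are square integrable and independent of the later random draws. The initial global model is $\tw^0=\frac1K\sum_k\w_k^1$, and we put
\[
\Delta=\E f(\tw^0)-\min f,\qquad
V_0=\frac1K\sum_{k}\E\|\w_k^1-\tw^0\|^2.
\]
Each client has $M$ neighbors, $2\le M<K$, and takes $E_l\ge1$ local steps of size $\eta>0$. We write $n=M+1$.

\section{The DA-DPFL Framework}
We use the setting analyzed in the appendix of \cite{long}. Neighborhoods are random, each client includes itself in the aggregation, and its last local iterate is its next model.

\subsection{Learning Scheduling Policy}
Each round draws a fresh uniform permutation $\pi$, and client $\pi(i)$ takes position $i$. Independently, each client draws a uniform set of $M$ other clients. Let $\cN_i$ be the set of positions of the neighbors of $\pi(i)$. The $\cN_i$ are then uniform $M$-subsets of $\{1,\dots,K\}\setminus\{i\}$, independent of each other and of $\pi$.

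Position $i$ waits for a set $\cA_i\subseteq\{j\in\cN_i:j<i\}$, chosen by a fixed rule from $\cN_1,\dots,\cN_K$. It uses the old models of
\[
\cB_i=(\cN_i\cup\{i\})\setminus\cA_i .
\]
A waiting threshold $N$ imposes $|\cA_i|\le N$. The case analyzed in \cite{long} is \textit{full reuse}, where $\cA_i$ contains all earlier neighbors.

\subsection{Mask-based Model Aggregation}
In round $t$, client $k=\pi(i)$ computes
\begin{align}
\mathbf{s}_i&=\sum_{j\in\cA_i}\bx_{j,E_l}+\sum_{j\in\cB_i}\w^t_{\pi(j)},\notag\\
\bx_{i,0}&=\frac{\mathbf{s}_i}{\sum_{j\in\cN_i\cup\{i\}}\mk_{\pi(j)}}\odot\mk_k,\label{eq:agg}\\
\bx_{i,\tau+1}&=\bx_{i,\tau}-\eta\,\hat{\bg}_{i,\tau}\odot\mk_k,\quad 0\le\tau<E_l,\label{eq:local}
\end{align}
and sets $\w_k^{t+1}=\bx_{i,E_l}$. Division is entrywise with $0/0=0$, and $\hat{\bg}_{i,\tau}$ is a stochastic gradient of $F_k$ at $\bx_{i,\tau}$. The global aggregated model is $\tw^t=\frac1K\sum_i\bx_{i,0}$.

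\section{Theoretical Analysis}
\begin{assumption}\label{as:smooth}
\textbf{Smoothness:} Each $\nabla f_k$ is $\mu$-Lipschitz, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:var}
\textbf{Bounded variance:} Given $\pi$, the neighborhoods, and all earlier computations, the noise
\[
\beps_{i,\tau}=\hat{\bg}_{i,\tau}\odot\mk_{\pi(i)}-\nabla f_{\pi(i)}(\bx_{i,\tau})
\]
has mean zero and mean square at most $\sigma_l^2$. Moreover, $\frac1K\sum_k\|\nabla f_k(\w)-\nabla f(\w)\|^2\le\sigma_g^2$ for all $\w$.
\end{assumption}

\begin{assumption}\label{as:avg}
\textbf{Averaging:} In every round, \eqref{eq:agg} reduces almost surely to $\bx_{i,0}=\mathbf{s}_i/n$.
\end{assumption}

These are the assumptions of \cite{long} in the form used by its proof. Unbiasedness is implicit in its Lemma~1. Its Assumption~3 is printed with $M$ terms but applied with $M+1$, as the algorithm requires. That assumption also keeps an outer mask, which Appendix~\ref{app:mask} shows to be redundant. Assumption~\ref{as:avg} is restrictive; it holds, for example, when the clients share a mask. We do not use the further variance bound $\sigma_p^2$ of \cite{long}, so $\sigma_p$ is arbitrary below.

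\begin{proposition}\label{prop:weights}
Define the reuse weights and their mean by
\begin{equation}\label{eq:p}
p_i=\frac1n\Big(1+\sum_{j\in\cA_i}p_j\Big),\qquad
\bar p=\frac1K\sum_{i=1}^K\E p_i .
\end{equation}
Then $1/n\le p_i\le1$ and $\bar p\le1/2$. Under full reuse, $n\bar p\ge\frac{3M+2}{2M+2}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:selection}.
\end{proof}

Put $\theta=nE_l\eta$ and $h=\mu\theta$. The constants of \cite{long} are
\begin{align*}
S_1&=2\eta^2M(M-1)\Big(\exp\Big(\frac{(3M+2)E_l}{4(M^2-1)}\Big)-1\Big),\\
S_2&=\frac{\sigma_l^2}{2M-1}+3(2\sigma_g^2+\sigma_p^2),\\
D&=\eta-6S_1(\mu-\eta),\\
S_3&=\frac2D\Big[(\mu-\eta)S_1S_2\\
&\qquad\quad+\frac{3\mu^2\eta^3(3M+2)E_l}{2(M+1)M}(\sigma_l^2+\sigma_g^2)\Big].
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:avg} hold, and put $\nu=\mu\eta\sigma_l^2+9h\sigma_g^2$.

\textup{(a)} If $h<1/6$, then for every $T\ge1$,
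\begin{multline}\label{eq:sharp}
\frac1T\sum_{t=1}^T\E\|\nabla f(\tw^t)\|^2\\
\le\frac{5}{4(1-6h)}\Big(\frac{\Delta+\mu V_0/2}{n\bar p\,E_l\,\eta T}+\nu\Big).
\end{multline}

\textup{(b)} Suppose that
\begin{equation}\label{eq:side}
D>0\qquad\text{and}\qquad\eta\le\mu/6 .
\end{equation}
Then, for all sufficiently large $T$,
\begin{equation}\label{eq:source}
\min_{0\le t\le T}\E\|\nabla f(\tw^t)\|^2\le\frac{2\Delta}{TD}+S_3 .
\end{equation}
If the clients start from a common model, \eqref{eq:source} holds for every $T\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:source} is the conclusion of \cite[Theorem~1]{long}, where it is asserted under
\begin{equation}\label{eq:printed}
\eta\le\big(12\mu^2(M-1)(2M-1)\big)^{-1/2}.
\end{equation}
The proof there divides by $D$ and so tacitly needs $D>0$. If $\mu\ge1$, then \eqref{eq:printed} already gives $\eta\le1/(6\mu)\le\mu/6$. For any $\mu$, the choice $\eta\propto1/(\mu\sqrt T)$ made in \cite{long} satisfies \eqref{eq:side} for large $T$, since $S_1=\mathcal O(\eta^2)$. Part (a) then gives the rate $\mathcal O\big((1+\sigma_l^2+\sigma_g^2)/\sqrt T\big)$ from any initialization.
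\end{remark}

\begin{remark}
Without reuse, $n\bar p=1$. Full reuse divides the first term of \eqref{eq:sharp} by at least $\frac{3M+2}{2M+2}$, the factor that \cite{long} attributes to scheduling.
\end{remark}

\section{Counterexamples}
All examples satisfy \eqref{eq:printed} and have $K=3$, $M=2$, and $E_l=1$, so $S_1=4(e^{2/3}-1)\eta^2>3.6\eta^2$. In the first two subsections, $d=1$, nothing is pruned, $f_k(\omega)=\mu\omega^2/2$, and all clients start at $1$. Thus $\sigma_g=\sigma_p=0$ and $\Delta>0$.

\subsection{Sign of the Denominator}
Take $\mu=1$, $\eta=1/6$, and exact gradients. Then $\eta\le\mu/6$ and $S_3=0$, but $D=1/6-5S_1<0$. The right side of \eqref{eq:source} is negative for every $T$.

\subsection{Ratio of $\eta$ to $\mu$}
Add independent standard Gaussian noise to the gradients. For $\mu=1/100$ and $\eta=1$, we have $D>0$ and $S_3<0$, so \eqref{eq:source} fails for large $T$ under every schedule.

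Even $\eta\le\mu$ is insufficient. Take $\mu=\eta=1/10$ and $N=0$, so that $D=\eta$ and $S_3=1/2500$. The numbers $a_t=\E|f'(\tilde\omega^t)|^2$ satisfy $a_0=a_1=1/100$ and $a_{t+1}=0.99^2a_t+1/30000$ for $t\ge1$. By induction, $a_t\ge1/600>S_3$ for all $t$. We do not claim that the constant $1/6$ in \eqref{eq:side} is optimal.

\subsection{Dense Objective}\label{sec:dense}
The theorem must refer to the masked loss \eqref{eq:objective}. Let every client have mask $(1,0)$, exact gradients, and loss $F(\w)=\sum_{\ell=1}^2\sqrt{1+(\omega_\ell-1)^2}$. Then $\mu=1$, and all variance parameters are finite because the gradients are bounded. The second coordinate stays at $0$, so $\|\nabla F(\tw^t)\|^2\ge1/2$ for all $t$. Yet the right side of \eqref{eq:source} tends to $0$ when $\eta=1/\sqrt T$.

\section{Conclusions}
The convergence bound for DA-DPFL follows from a single one-round estimate scaled by the reuse weights. The original constants survive once the stepsize condition is corrected. Like the original analysis, ours does not account for ongoing mask updates or for masks that violate the averaging assumption.

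\appendix
\section*{Convergence Analysis}

\subsection{Client Selection Analysis}\label{app:selection}
\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Since $|\cA_i|\le n-1$, induction gives $1/n\le p_i\le1$. Enlarging the sets $\cA_i$ can only increase the weights, so it remains to consider full reuse. For $j<i$, the weight $p_j$ is then independent of $\cN_i$, which contains $j$ with probability $M/(K-1)$. With $q=\frac{M}{n(K-1)}$,
\[
\E p_i=\frac1n+q\sum_{j<i}\E p_j=\frac{(1+q)^{i-1}}{n}.
\]
The mean of this convex sequence is at most the average of its endpoints. Together with Bernoulli's inequality, this gives
\[
1+\frac{M}{2n}\le n\bar p\le\frac{1+e^{M/n}}2\le\frac n2 .
\]
The last step uses $e^{2/3}<2$ for $M=2$ and $e<3$ for $M\ge3$.
\end{proof}

\subsection{Auxiliary Lemma and Proof}
Fix a round $t$ and define
\begin{gather}
\bz=\frac1K\sum_k\w_k^t,\qquad V=\frac1K\sum_k\|\w_k^t-\bz\|^2,\notag\\
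\bg=\nabla f(\bz),\qquad U=V+\eta\theta\sigma_l^2,\notag\\
r=\sqrt{\tfrac85\big(U+\theta^2\|\bg\|^2+9\theta^2\sigma_g^2\big)}.\label{eq:r}
\end{gather}
Let $\E_t$ condition on the history before round $t$, and let $\E'$ condition also on $\cN_1,\dots,\cN_K$. Under $\E'$, the weights $p_i$ are constants and $\pi$ is still uniform.

\begin{lemma}\label{lem:round}
Under Assumptions \ref{as:smooth}--\ref{as:avg}, if $h\le1/6$, then for all $i$ and $0\le\tau\le E_l$,
\begin{align}
\E'\|\bx_{i,\tau}-\bz\|^2&\le p_i\,r^2,\label{eq:second}\\
\E'\langle\bg,\bx_{i,E_l}-\bz\rangle&\le-p_i\,\theta\big(\|\bg\|^2-\mu r\|\bg\|\big).\label{eq:first}
\end{align}
\end{lemma}

\begin{proof}
Write $|\mathbf y|=(\E'\|\mathbf y\|^2)^{1/2}$ and $\bv_{i,\tau}=\nabla f_{\pi(i)}(\bx_{i,\tau})$. By Assumption~\ref{as:avg} and \eqref{eq:local}, $\bx_{i,\tau}-\bz=\bxi_{i,\tau}-\bu_{i,\tau}$, where
\begin{align*}
\bxi_{i,\tau}&=\frac1n\sum_{j\in\cA_i}\bxi_{j,E_l}+\frac1n\sum_{j\in\cB_i}(\w^t_{\pi(j)}-\bz)-\eta\sum_{s<\tau}\beps_{i,s},\\
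\bu_{i,\tau}&=\frac1n\sum_{j\in\cA_i}\bu_{j,E_l}+\eta\sum_{s<\tau}\bv_{i,s}.
\end{align*}

\textit{The centered part.} The vectors $\w^t_{\pi(j)}-\bz$ have mean zero, mean square $V$, and pairwise expected inner products $-V/(K-1)\le0$. If $\cB_i$ has $b$ elements, their average over $\cB_i$ therefore has mean square at most $V/b$. Now $\bxi_{i,0}$ is a convex combination of this average, with weight $b/n$, and the $\bxi_{j,E_l}$, with weights $1/n$. Each noise term is orthogonal in expectation to all earlier terms. By Jensen's inequality and induction on $i$, we get $\E'\bxi_{i,\tau}=0$ and
\begin{equation}\label{eq:xi}
|\bxi_{i,\tau}|^2\le\frac1n\sum_{j\in\cA_i}p_jU+\frac Vn+E_l\eta^2\sigma_l^2=p_iU .
\end{equation}

\textit{The gradient part.} By the same induction, $\bu_{i,\tau}$ is a combination of the $\bv_{j,s}$ with nonnegative coefficients that are constant under $\E'$. Their total is
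\[
c_{i,\tau}=\frac1n\sum_{j\in\cA_i}p_j\theta+\eta\tau\le p_i\theta,
\]
with equality at $\tau=E_l$.

\textit{Combining the parts.} Let $\rho=\max_{i,\tau}|\bx_{i,\tau}-\bz|/\sqrt{p_i}$, which is finite by Assumptions \ref{as:smooth} and \ref{as:var}. Since $p_j\le1$ and $\pi(j)$ is uniform,
\begin{equation}\label{eq:v}
|\bv_{j,s}-\nabla f_{\pi(j)}(\bz)|\le\mu\rho,\qquad
|\nabla f_{\pi(j)}(\bz)-\bg|\le\sigma_g .
\end{equation}
Replace each $\bv_{j,s}$ by $\bg$ using the triangle inequality. Then $\E'\bxi_{i,\tau}=0$, \eqref{eq:xi}, and $c_{i,\tau}\le\sqrt{p_i}\,\theta$ give
\begin{align*}
|\bx_{i,\tau}-\bz|&\le|\bxi_{i,\tau}-c_{i,\tau}\bg|+c_{i,\tau}(\sigma_g+\mu\rho)\\
&\le\sqrt{p_i}\Big(\sqrt{U+\theta^2\|\bg\|^2}+\theta\sigma_g+h\rho\Big).
\end{align*}
Divide by $\sqrt{p_i}$ and maximize. As $h\le1/6$,
\[
\rho\le\tfrac65\Big(\sqrt{U+\theta^2\|\bg\|^2}+\theta\sigma_g\Big)\le r,
\]
where the last step is $(x+y)^2\le\frac{10}9(x^2+9y^2)$. This proves \eqref{eq:second}.

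Finally, $\E'\nabla f_{\pi(j)}(\bz)=\bg$, so \eqref{eq:v} gives $\E'\langle\bg,\bv_{j,s}\rangle\ge\|\bg\|^2-\mu r\|\bg\|$. Since $\bxi_{i,E_l}$ is centered and $c_{i,E_l}=p_i\theta$, we obtain \eqref{eq:first}.
\end{proof}

\subsection{Proof for Theorem 1}\label{app:theorem}
\begin{proof}[Proof of part (a)]
Let $\Phi_t=f(\bz)+\frac\mu2V$, and let $\bz^+,V^+$ be the values of $\bz,V$ in round $t+1$. We have
\[
\|\bz^+-\bz\|^2+V^+=\frac1K\sum_i\|\bx_{i,E_l}-\bz\|^2,
\]
so smoothness of $f$ yields
\[
\Phi_{t+1}\le f(\bz)+\frac1K\sum_i\Big[\langle\bg,\bx_{i,E_l}-\bz\rangle+\frac\mu2\|\bx_{i,E_l}-\bz\|^2\Big].
\]
Also $f(\bz)\le\Phi_t-\bar p\mu V$, because $\bar p\le1/2$. Applying Lemma~\ref{lem:round} and averaging over the neighborhoods,
\[
\E_t\Phi_{t+1}\le\Phi_t+\bar p\Big[-\theta\|\bg\|^2+\mu\theta r\|\bg\|+\frac\mu2r^2-\mu V\Big].
\]
By \eqref{eq:r}, $\mu V=\frac58\mu r^2-\theta h\|\bg\|^2-\theta\nu$. Substituting this and $\theta r\|\bg\|\le4\theta^2\|\bg\|^2+r^2/16$ gives
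\begin{equation}\label{eq:descent}
\begin{gathered}
\E_t\Phi_{t+1}\le\Phi_t-\bar p\,\theta\,(Q_t-\nu),\\
Q_t:=(1-5h)\|\bg\|^2+\frac{\mu^2r^2}{16h}.
\end{gathered}
\end{equation}

The quantity $Q_t$ controls the gradient at $\tw^t$. Indeed, \eqref{eq:second} with $\tau=0$ and Jensen's inequality give $\E_t\|\tw^t-\bz\|^2\le\bar pr^2\le r^2/2$. By smoothness and Cauchy--Schwarz,
\begin{align*}
\E_t\|\nabla f(\tw^t)\|^2&\le\Big(\|\bg\|+\frac{\mu r}{\sqrt2}\Big)^2\\
&\le\Big(\frac1{1-5h}+8h\Big)Q_t\le\frac{5\,Q_t}{4(1-6h)} .
\end{align*}
The last step holds because
\[
(1-6h)\Big(\frac1{1-5h}+8h\Big)\le1+7h-53h^2<\frac54 .
\]
Take expectations in \eqref{eq:descent} and sum over $t=1,\dots,T$. Since $\E\Phi_1-\E\Phi_{T+1}\le\Delta+\mu V_0/2$, we obtain \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of part (b)]
We compare constants. Let $a=\frac{3M+2}{4(M^2-1)}$ and $\kappa=2M(M-1)(e^a-1)$. Bernoulli's inequality gives $S_1\ge\kappa E_l\eta^2$. From $e^a-1\ge a(1+a/2)$ and $a/2\ge1/(3M+2)$ we get the first of
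\[
\kappa\ge\tfrac32M,\qquad\kappa\ge\tfrac65n .
\]
The second follows from the first when $M\ge4$, and from $e^{2/3}>1.9$ and $e^{11/32}>1.4$ when $M=2,3$.

As $\mu-\eta\ge5\mu/6$, we have
\[
0<D\le\eta-5\mu S_1\le\eta(1-6h).
\]
Thus $h<1/6$ and part (a) applies. Keeping only the first term of $S_3$,
\begin{align*}
(1-6h)S_3&\ge\frac53\kappa\mu E_l\eta\Big(\frac{\sigma_l^2}{2M-1}+6\sigma_g^2\Big)\\
&\ge\frac{5M}{4M-2}\mu\eta\sigma_l^2+12h\sigma_g^2\ \ge\ \frac54\nu,
\end{align*}
and the last inequality is strict if $\nu>0$. Since $n\bar pE_l\ge1$, part (a) now reads
\begin{equation}\label{eq:compare}
\frac1T\sum_{t=1}^T\E\|\nabla f(\tw^t)\|^2\le\frac{5(\Delta+\mu V_0/2)}{4TD}+\frac{5\nu}{4(1-6h)},
\end{equation}
where the last term is at most $S_3$. If $V_0=0$, this proves \eqref{eq:source} for every $T$.

For general $V_0$ there are three cases. If $\nu>0$, the last term of \eqref{eq:compare} is strictly below $S_3$, and the gap absorbs the first term for large $T$. If $\nu=0$ and $\Delta>0$, then \eqref{eq:compare} shows that $a_t=\E\|\nabla f(\tw^t)\|^2$ is summable. Hence $T\min_{t\le T}a_t\le2\sum_{t>T/2}a_t\to0$, and \eqref{eq:source} holds for large $T$. If $\Delta=0$, then $\nabla f(\tw^0)=0$ almost surely, and the left side of \eqref{eq:source} is zero.
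\end{proof}

\begin{thebibliography}{9}
\bibitem{long} Q.~Long, Q.~Wang, C.~Anagnostopoulos, and D.~Bi, ``Decentralized personalized federated learning based on a conditional `sparse-to-sparser' scheme,'' arXiv:2404.15943, 2024.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \textit{Proc. ICML}, 2020, arXiv:2003.10422.
\bibitem{devos} M.~de Vos, S.~Farhadkhani, R.~Guerraoui, A.-M. Kermarrec, R.~Pires, and R.~Sharma, ``Epidemic learning: Boosting decentralized learning with randomized communication,'' in \textit{Proc. NeurIPS}, 2023, arXiv:2310.01972.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \textit{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.
\bibitem{lilyu} Y.~Li and X.~Lyu, ``Convergence analysis of sequential federated learning on heterogeneous data,'' in \textit{Proc. NeurIPS}, 2023, arXiv:2311.03154.
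\bibitem{mishchenko} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \textit{Proc. NeurIPS}, 2020.
\bibitem{dai} R.~Dai, L.~Shen, F.~He, X.~Tian, and D.~Tao, ``DisPFL: Towards communication-efficient personalized federated learning via decentralized sparse training,'' in \textit{Proc. ICML}, 2022, pp.~4587--4604.
\bibitem{zhou} H.~Zhou, T.~Lan, G.~Venkataramani, and W.~Ding, ``Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction,'' in \textit{Proc. NeurIPS}, 2023, arXiv:2310.08670.
\end{thebibliography}

\end{document}
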